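# A Short Convergence Proof for the Modified Subgradient Method in Nonconvex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a continuous function over a compact set under consistent, continuous equality constraints, together with the dual problem generated by the sharp augmented Lagrangian. We give a short, self-contained proof of Gasimov's theorem that, for a Polyak-type stepsize, the values produced by the modified subgradient method converge to the optimal dual value. The successive Lagrangians form a pointwise nondecreasing sequence, and the proof consists in evaluating this sequence at one cluster point of the primal iterates. It uses no subgradient inequality, no strong duality theorem and no estimate of the dual iterates, and it does not require a dual solution to exist. The absence of a duality gap follows from the same argument.

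**Key words:** Nonconvex programming; Sharp augmented Lagrangian; Modified subgradient method; Polyak stepsize; Zero duality gap

**Mathematical Subject Classifications:** 90C26; 90C46; 49M29

## 1. Introduction

Let $S\subset R^n$ be a compact set, and let $f_0:S\to R$ and $f:S\to R^m$ be continuous. We study the problem

$$(P)\qquad \text{minimize } f_0(x)\quad\text{subject to } x\in S,\ f(x)=0,$$

and suppose that it has a feasible point. These assumptions hold throughout the paper. The Euclidean scalar product and norm are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.

Since $(P)$ need not be convex, its ordinary Lagrangian may leave a duality gap. Adding a multiple of $\|f(x)\|$ gives the sharp Lagrangian of Rockafellar and Wets (1998), which closes the gap. Gasimov (2002) proposed a modified subgradient method for the resulting dual problem. His main result, Theorem 9 of that paper, states that the dual values converge to the optimal one when the stepsize is chosen in the manner of Poljak (1969).

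Gasimov's proof takes place in the space of multipliers. It identifies a subgradient of the dual function, expands the squared distance from the iterate to a dual solution, shows that this distance decreases, and bounds the error in the dual value by the decrease. It therefore needs a dual solution, which the above assumptions do not provide (see Example 1). It also uses that the penalty parameter of this solution exceeds that of every iterate.

The method was studied further by Burachik, Gasimov, Ismayilova and Kaya (2006). They obtained dual convergence results and a condition for the existence of a dual solution, and showed by an example that the primal iterates need not approach a solution of $(P)$. Burachik, Kaya and Mammadov (2010) allowed inexact solution of the subproblems. Burachik, Iusem and Melo (2010) introduced other stepsizes, for which primal convergence holds even without a dual solution. See Burachik and Liu (2023) for an account of these developments and for infinite dimensional extensions. The general convergence theorem of Dolgopolik (2024) assumes that the constraint violation tends to zero, which cannot be taken for granted with Gasimov's stepsize.

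The aim of this paper is a simpler proof of Gasimov's theorem; no novelty is claimed for the statements. We follow the Lagrangians, as functions on $S$, instead of the multipliers. Their values at a cluster point of the primal iterates form a monotone sequence bounded by the limit of the dual values. If the cluster point is feasible, this bound is already the theorem. If it is not, the theorem follows because the increments of a bounded monotone sequence tend to zero. The origin of the ingredients is discussed in Remark 2.

## 2. Duality

For $x\in S$ and $(u,c)\in R^m\times R_+$, the sharp Lagrangian and the dual function are

$$L(x,u,c)=f_0(x)+c\|f(x)\|-\langle u,f(x)\rangle,\qquad H(u,c)=\min_{x\in S}L(x,u,c).$$

The minimum is attained by compactness and continuity. The dual problem is

$$(P^*)\qquad \text{maximize } H(u,c)\quad\text{subject to } (u,c)\in R^m\times R_+ .$$

We denote its optimal value, attained or not, by $\bar H=\sup P^*$.

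At a feasible point $x$ we have $L(x,u,c)=f_0(x)$, and so $H(u,c)\leqslant f_0(x)$, for all $(u,c)$. Hence

$$\bar H\leqslant\inf P<+\infty. \tag{1}$$

No other fact about duality will be used.

## 3. Solving the dual problem

### 3.1. SUBGRADIENT METHOD

The method of Gasimov (2002) is as follows.

*Initialization Step.* Take any $(u_1,c_1)\in R^m\times R_+$ and put $k=1$.

*Main Step* 1. Find a minimizer $x_k$ of $L(\cdot,u_k,c_k)$ on $S$. If $f(x_k)=0$, stop.

2\. Choose stepsizes $s_k\geqslant0$ and $\varepsilon_k\geqslant0$, put

$$u_{k+1}=u_k-s_kf(x_k),\qquad c_{k+1}=c_k+(s_k+\varepsilon_k)\|f(x_k)\|, \tag{2}$$

increase $k$ by one and return to step 1.

We write

$$L_k(x)=L(x,u_k,c_k),\qquad H_k=H(u_k,c_k)=L_k(x_k),\qquad y_k=f(x_k).$$

If the method stops at iteration $k$, then (1) gives

$$\inf P\leqslant f_0(x_k)=H_k\leqslant\bar H\leqslant\inf P, \tag{3}$$

so $x_k$ solves $(P)$ and $(u_k,c_k)$ solves $(P^*)$. It remains to consider infinite runs, in which $y_k\neq0$ for all $k$.

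### 3.2. CONVERGENCE

Theorem 9 of Gasimov (2002) is the case of the following theorem in which $\eta=1/5$, equality holds in (4), and $0<\varepsilon_k<s_k$.

THEOREM 1. *Let $S$ be compact, $f_0$ and $f$ continuous, and $(P)$ feasible. Suppose that the method does not stop and that, for some $\eta>0$ and all $k$,*

$$s_k\geqslant\eta\,\frac{\bar H-H_k}{\|y_k\|^2},\qquad\varepsilon_k\geqslant0. \tag{4}$$

*Then the sequence $\{H_k\}$ is nondecreasing and $H_k\to\bar H$.*

*Proof.* By (2) and the Cauchy–Schwarz inequality, for every $x\in S$,

$$L_{k+1}(x)-L_k(x)=s_k\big(\|y_k\|\,\|f(x)\|+\langle y_k,f(x)\rangle\big)+\varepsilon_k\|y_k\|\,\|f(x)\|\geqslant0. \tag{5}$$

Hence the minima $H_k$ are nondecreasing, and have a limit $\ell\leqslant\bar H$. Choose a subsequence $\{x_k\}_{k\in K}$ converging to some $\bar x\in S$, and put $\bar y=f(\bar x)$. For $k\geqslant j$ we have $L_j(x_k)\leqslant L_k(x_k)=H_k\leqslant\ell$. Letting $k\to\infty$ in $K$, we obtain

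$$L_j(\bar x)\leqslant\ell\quad\text{for all } j. \tag{6}$$

If $\bar y=0$, then (1) and (6) give $\bar H\leqslant f_0(\bar x)=L_1(\bar x)\leqslant\ell$.

If $\bar y\neq0$, we use (4) and (5) to write

$$L_{k+1}(\bar x)-L_k(\bar x)\geqslant\eta\,(\bar H-H_k)\,\frac{\|y_k\|\,\|\bar y\|+\langle y_k,\bar y\rangle}{\|y_k\|^2}.$$

The left-hand side tends to zero, because $\{L_k(\bar x)\}$ is nondecreasing by (5) and bounded above by (6). Along $K$ we have $y_k\to\bar y$, so the right-hand side tends to $2\eta(\bar H-\ell)$. Thus again $\bar H\leqslant\ell$. □

This completes the proof of the convergence theorem. We next show that the zero duality gap and the strict ascent property, stated in Theorems 4 and 7 of Gasimov (2002), can be read off from the same formulas. Note that (5) and (6) were obtained for arbitrary nonnegative stepsizes and an arbitrary cluster point $\bar x$. For primal convergence results of the following kind, see Burachik, Iusem and Melo (2010).

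THEOREM 2. *Let $S$ be compact, $f_0$ and $f$ continuous, and $(P)$ feasible. Then $\inf P=\sup P^*$. Moreover, if the method does not stop and $s_k\geqslant s>0$ for all $k$, then $H_k\to\inf P$ and every cluster point of $\{x_k\}$ solves $(P)$.*

*Proof.* We begin with the second assertion. Let $x_k\to\bar x$ along $K$, and put $\bar y=f(\bar x)$ and $\ell=\lim H_k$. By (5),

$$L_{k+1}(\bar x)-L_k(\bar x)\geqslant s\big(\|y_k\|\,\|\bar y\|+\langle y_k,\bar y\rangle\big).$$

As before, the left-hand side tends to zero, while the right-hand side tends to $2s\|\bar y\|^2$ along $K$. So $\bar x$ is feasible, and (6) and (1) give

$$\inf P\leqslant f_0(\bar x)=L_1(\bar x)\leqslant\ell\leqslant\bar H\leqslant\inf P. \tag{7}$$

This proves the second assertion. For the first, run the method with $s_k=\varepsilon_k=1$, and use (3) if it stops and (7) if it does not. □

THEOREM 3. *Suppose that $(u_k,c_k)$ does not solve $(P^*)$, and let $s_k\geqslant0$ and $\varepsilon_k>0$. Then*

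$$0<H_{k+1}-H_k\leqslant(2s_k+\varepsilon_k)\|y_k\|^2.$$

*Proof.* The argument is essentially Gasimov's. By (3), $y_k\ne0$. The upper bound follows from $H_{k+1}\leqslant L_{k+1}(x_k)$ and (5) at $x=x_k$. If $y_{k+1}=0$, then $H_{k+1}=\bar H>H_k$ by (3). Otherwise, (5) at $x=x_{k+1}$ gives

$$H_{k+1}\geqslant L_k(x_{k+1})+\varepsilon_k\|y_k\|\,\|y_{k+1}\|>H_k. \qquad\square$$

The next example shows that Theorem 1 covers problems to which an argument based on the distance to a dual solution does not apply.

EXAMPLE 1. Let $S=[0,1]$, $f_0(x)=-x$ and $f(x)=x^2$. The only feasible point is $0$, so $\bar H=\inf P=0$ by Theorem 2. For every $(u,c)$, the function

$$L(x,u,c)=-x+(c-u)x^2$$

is negative for small $x>0$, and hence $H(u,c)<0$. Thus $(P^*)$ has no solution and, by (3), the method never stops. Nevertheless, $H_k\to0$ for all stepsizes satisfying (4).

REMARK 1. Condition (4) puts no upper bound on either stepsize. It therefore covers the practical rule

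$$s_k=\frac{\alpha_k(\hat H_k-H_k)}{5\|y_k\|^2}$$

of Gasimov (2002), provided that $\inf_k\alpha_k>0$ and the estimates $\hat H_k$ satisfy $\hat H_k\geqslant\bar H$. By (1), the value of $f_0$ at any feasible point is such an estimate. If in addition $\inf_k\hat H_k>\bar H$, then $s_k$ is bounded away from zero, since $f$ is bounded on $S$, and Theorem 2 applies as well.

REMARK 2. The Cauchy–Schwarz estimate in (5) is due to Gasimov (2002, proof of Theorem 7). He applies it under the minimum sign to compare two consecutive dual values, and does not use it in his convergence proof. Evaluating a monotone family of functions at a cluster point of their minimizers is a classical device for cutting plane and penalty methods; cf. Kelley (1960) and Zangwill (1967).

The closest later analyses are those of Burachik, Gasimov, Ismayilova and Kaya (2006) and Burachik, Kaya and Mammadov (2010), whose proofs we describe from memory. They use lower bounds on the stepsize of the form (4) and treat bounded and unbounded dual sequences separately. In the unbounded case they sum the updates and examine the angles between the vectors $f(x_k)$. The near alignment of these vectors along a subsequence is also used in the last line of our proof of Theorem 1. The simplification comes from (6), which allows a single update at a single point to replace the summation and all analysis of the sequence $\{(u_k,c_k)\}$.
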